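\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,graphicx,algorithm}

\newenvironment{varalgorithm}[1]
  {\algorithm\renewcommand{\thealgorithm}{#1}}
  {\endalgorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\one}{{|R(j)|}{=}1}

\begin{document}

\title{Joint replenishment with preemptive scheduling: tight approximation bounds for general costs and one item type per job}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

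\begin{abstract}
We study the offline combination of the joint replenishment problem (JRP) and single machine scheduling introduced by Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi. A job can be processed only after its item types have been ordered at or after its release date, and the objective is the ordering cost plus a min-sum scheduling criterion.

Suppose that preemption is allowed and that each job requires one item type, out of arbitrarily many. For arbitrary non-decreasing completion costs we give a randomized $O(\min\{\log n,\log\log nP\})$-approximation algorithm, where $n$ is the number of jobs and $P$ is the ratio of the largest to the smallest processing time. Both terms are optimal up to constant factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$, already for total tardiness; the hard instances have exponentially large $P$. Still with one item type per job, the ratio improves to $O(\log\log n)$ for total weighted flow time, and total flow time with equal processing times has a deterministic constant-factor approximation without preemption. If a job may require two item types, then under the Exponential Time Hypothesis the tardiness problem has no $n^{1/(\log\log n)^c}$-approximation, for some constant $c$.
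\end{abstract}

\section{Introduction}\label{sec:intro}
In the Joint Replenishment Problem (JRP), demands for several item types arrive over time and wait until their item type is ordered. An order costs a joint fee plus a fee for each item type in it, whatever the quantities are. Frequent orders are expensive, and rare orders make the demands wait.

Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi~\cite{gktb} pointed out that in make-to-order production the arrival of the material does not finish a demand, because the demand still has to be processed on a machine. In their model the demands are jobs, the item types are resources, and the waiting cost is replaced by a scheduling criterion. Their exact algorithms need a constant number of resources and, for min-sum criteria, equal processing times. They showed that the min-sum problem is NP-hard if either restriction is dropped. This leaves the question of how well the general problem can be approximated.

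Both ingredients have good approximation algorithms, but these cannot simply be run one after the other. A postponed order may leave the machine idle, and the lost time delays every job until the machine has slack again. The price of postponing one resource therefore depends on the orders of all the others.

We answer the question up to a constant factor for preemptive schedules with general costs, when each job requires one resource, as in the classical JRP. The ratio $O(\log\log nP)$, which Bansal and Pruhs~\cite{bp} obtained without replenishments, can be achieved with arbitrarily many resources and arbitrary ordering costs, and with replenishments it is best possible. The lower bound holds already for deadlines. In that case the JRP alone has a $1.574$-approximation~\cite{bienkowski2015} and the scheduling problem alone is polynomial, yet the best ratio for their combination is $\Theta(\log n)$.

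Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:prob} defines the problem and summarizes the results. The lower bounds are proved in Section~\ref{sec:hard} and the matching algorithm is given in Section~\ref{sec:general}. Sections~\ref{sec:flow} and~\ref{sec:equal} give better ratios for flow time criteria, and Section~\ref{sec:concl} lists open questions.

\section{Literature review}\label{sec:lit}
The JRP is strongly NP-hard (Arkin et al.~\cite{arkin}). Levi et al.~\cite{levi} give a $2$-approximation for the variant with holding costs, which becomes the variant with delay costs when time is reversed. Bienkowski et al.\ obtain the ratio $1.791$ for delay costs~\cite{bienkowski2014} and $1.574$ for deadlines~\cite{bienkowski2015}.

For the combined problem, Gy\"orgyi et al.~\cite{gktb} give NP-hardness proofs, dynamic programs for a constant number of resources, and online algorithms for one resource and unit-time jobs. Gy\"orgyi, Kis and Tam\'asi~\cite{gkt} continue the online study for one resource and maximum flow time. We know of no earlier approximation guarantee for flow time, tardiness or general costs with an arbitrary number of resources. Related online models charge for deliveries after production (Azar et al.~\cite{azar}), or use a batch machine that processes all launched jobs in parallel (Lu et al.~\cite{lu}).

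Without preemption, even $1|r_j|\sum F_j$ is NP-hard to approximate within $n^{1/2-\varepsilon}$ (Kellerer et al.~\cite{kellerer}). This is why we allow preemption when processing times are arbitrary. For $1|pmtn,r_j|\sum f_j(C_j)$, Bansal and Pruhs~\cite{bp} prove the ratio $O(\log\log nP)$, and $O(\log\log P)$ in the journal version. Armbruster et al.~\cite{arw26} obtain $2+\varepsilon$ in quasi-polynomial time for quasi-polynomially bounded processing times. Preemptive weighted flow time has a constant-factor approximation (Batra et al.~\cite{bgk}, Feige et al.~\cite{fkl}) and even a PTAS~\cite{arw23}.

We use several known techniques. Knapsack-cover inequalities, and the idea of separating only those needed by the rounding, are due to Carr et al.~\cite{carr}. Treating the choice of deadlines as a geometric covering problem is due to Bansal and Pruhs~\cite{bp}. Lemma~\ref{lem:round} adapts the quasi-uniform sampling of Varadarajan~\cite{var}, see also~\cite{cgks,bpmulti}, and Lemma~\ref{lem:interval} is the local ratio algorithm of Bar-Noy et al.~\cite{barnoy}. An order resembles the flush of a block in block-aware caching, for which Coester et al.~\cite{coester} obtain logarithmic ratios from a submodular cover relaxation.

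\section{Problem statement and overview of the results}\label{sec:prob}
There is a single machine, a set $\J$ of $n\ge2$ jobs, and resources $R_1,\dots,R_m$. Job $j$ has an integer release date $r_j\ge0$, an integer processing time $p_j\ge1$, and a non-empty set $R(j)$ of required resources. We denote by $\J_i$ the set of jobs requiring $R_i$, and assume that $\J_i\neq\emptyset$. We write $p(A)=\sum_{j\in A}p_j$ and $P=\max_jp_j/\min_jp_j$.

A \emph{replenishment structure} $\Q$ is a set of orders, each consisting of a time and a subset of the resources. An order costs $K_0$, plus $K_i$ for each $R_i$ in it, where $K_0,\dots,K_m$ are non-negative integers. The total is denoted by $c_\Q$. The \emph{ready time} $a_j$ is the first time $t$ such that every resource in $R(j)$ is ordered in $[r_j,t]$. Job $j$ cannot be processed before $a_j$. Where preemption is allowed, it occurs at integer times.

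The objective is $\sum_jf_j(C_j)+c_\Q$, where $C_j$ is the completion time of $j$. Each $f_j:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}\cup\{\infty\}$ is non-decreasing, satisfies $f_j(0)=0$, and can be evaluated in polynomial time. Examples are the weighted completion time $w_jC_j$ and the weighted flow time $w_jF_j=w_j(C_j-r_j)^+$ with positive integer weights, the tardiness $T_j$ with respect to a due date, and hard deadlines. Here $x^+=\max\{x,0\}$. We assume that the optimum $\OPT$ is finite.

We use the three-field notation with the entry $jrp$ of~\cite{gktb}. The entry $\one$ means that each job requires one resource. The number of resources is always part of the input. Logarithms are binary, and a logarithm in an $O(\cdot)$ bound is understood to be at least $1$.

\begin{example}
Let $k$ unit-time jobs requiring $R_1$ be released at time $0$. Let $N$ more unit-time jobs, which can be made ready at no cost, be released at $k,k+1,\dots,k+N-1$. If $R_1$ is ordered at time $0$, the total flow time is $k(k+1)/2+N$. Ordering it at time $k$ makes the first jobs wait $k^2$ time units in total for their resource, but it increases the total flow time by $k^2+kN$. Thus waiting times do not bound the scheduling cost.
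\end{example}

\noindent{\em Results of the paper.} Table~\ref{tab:results} lists the results. The main one is Theorem~\ref{thm:main}, together with the matching lower bound of Theorem~\ref{thm:hard}. Theorem~\ref{thm:two} shows that the assumption $\one$ cannot be dropped from it. Our randomized algorithms always attain the stated ratio and run in expected polynomial time. The hard instances have exponentially large processing times, so we do not claim tightness for polynomially bounded $P$, or for flow time.

\begin{table}[ht]
\caption{Results of the paper.}\label{tab:results}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lll}
\hline
Problem&Result&Source\\
\hline
$1|jrp,pmtn,\one,r_j|\sum T_j+c_\Q$& NP-hard within $c\max\{\log n,\log\log nP\}$&Theorem~\ref{thm:hard}\\
$1|jrp,pmtn,{|R(j)|}{=}2,r_j|\sum T_j+c_\Q$& no $n^{1/(\log\log n)^c}$-approx.\ under ETH&Theorem~\ref{thm:two}\\
\hline
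$1|jrp,pmtn,\one,r_j|\sum f_j(C_j)+c_\Q$& randomized $O(\min\{\log n,\log\log nP\})$-approx.&Theorem~\ref{thm:main}\\
$1|jrp,p_j=1,\one,r_j|\sum f_j(C_j)+c_\Q$& randomized $O(\log\log n)$-approx.&Corollary~\ref{cor:unit}\\
$1|jrp,\one,r_j|\sum w_jC_j+c_\Q$& $O(1)$-approx.&Proposition~\ref{prop:speed}\\
$1|jrp,pmtn,\one,r_j|\sum w_jF_j+c_\Q$& randomized $O(\log\log n)$-approx.&Theorem~\ref{thm:flow}\\
$1|jrp,p_j=p,\one,r_j|\sum F_j+c_\Q$& $O(1)$-approx.&Theorem~\ref{thm:equal}\\
\hline
\end{tabular}}
\end{table}

\noindent{\em Preliminaries.} Let $\T$ be the set of release dates, and let $H=2(\max_jr_j+p(\J))$. Moving each order back to the latest release date not after it, and removing needless idle time, gives the following (see also~\cite{gktb}).

\begin{observation}\label{obs:release}
Some optimal solution orders only at times in $\T$ and completes all jobs by time $H$.
\end{observation}

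For ready times $a_j\in\T$ and deadlines $d_j$, the \emph{load} of a pair $s\le t$ is $p(\{j:a_j\ge s,\ d_j\le t\})$.

\begin{lemma}[Horn~\cite{horn}]\label{lem:horn}
A machine of speed $\sigma$ can process every job $j$ preemptively within $[a_j,d_j]$ if and only if every pair $s\le t$ has load at most $\sigma(t-s)$. It suffices to check the pairs with $s\in\T$ and $t\in\{s,d_1,\dots,d_n\}$. If the condition holds, the earliest deadline first rule (EDF) meets all deadlines.
\end{lemma}

The speed is $1$ unless stated otherwise. The pairs with $t=s$ exclude $d_j\le a_j$.

\section{Hardness results for total tardiness}\label{sec:hard}
A reduction faces one obstacle. Every resource must be ordered at least once, so ordering all resources one more time at most doubles the cost, and a single hard decision cannot give a large gap. We therefore nest many copies of one decision at different scales, all ending at a common final order.

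A \emph{quota system} on $\{1,\dots,m\}$ consists of tests $k=1,\dots,b$. Test $k$ has a family $\E_k$ of non-empty subsets and an integer quota between $1$ and $|\E_k|$. A set $X$ \emph{passes} the test if the number of members of $\E_k$ contained in $X$ is at least the quota. Let $\mathrm{opt}$ be the minimum size of a set passing all tests. We may assume that each of $1,\dots,m$ occurs in some member. Clearly $1\le\mathrm{opt}\le m$. Let $z=\max_k|\E_k|$.

\begin{lemma}\label{lem:reduction}
From a quota system one can construct in polynomial time an instance of $1|jrp,pmtn,r_j|\sum T_j+c_\Q$ with $K_0=0$ and $K_1=\dots=K_m=1$ such that
\[
m\cdot\mathrm{opt}\le\OPT\le2m\cdot\mathrm{opt}.
\]
Moreover, $n\le mbz$, $P\le(4zm+1)^{mb}$, and every $R(j)$ corresponds to a member of some $\E_k$. The same holds if the due dates are hard deadlines.
\end{lemma}
\begin{proof}
There are $m$ rounds with $b$ classes of jobs each. Class $h=(\nu-1)b+k$ belongs to round $\nu$ and test $k$. It has $n_h=|\E_k|$ jobs, one for each member of $\E_k$, and this job requires the resources in that member. Let $q_h$ be the quota of test $k$. The jobs of class $h$ have processing time $\pi_h=B^{h+1}$, where $B=4zm+1$. Then
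\begin{equation}\label{eq:scale}
\sum_{h'<h}n_{h'}\pi_{h'}\le\frac{z\pi_h}{B-1}\le\frac{\pi_h}{4}
\qquad\text{and}\qquad \frac{\pi_h}{2}\ge m^2 .
\end{equation}
Let $V_\nu$ be the total processing time of rounds $1,\dots,\nu$, with $V_0=0$, and let $g=V_m$. The jobs of round $\nu$ are released at the start of the period $I_\nu=[g-V_\nu,g-V_{\nu-1})$. The due date of class $h$ is
\[
g+\sum_{h'\le h}(n_{h'}-q_{h'})\pi_{h'}.
\]

For the upper bound, order a smallest passing set at the start of each period, and order all resources at time $g$. This costs $m\cdot\mathrm{opt}+m$. During $I_\nu$, process $q_h$ ready jobs from each class $h$ of round $\nu$. They fit, because the length of $I_\nu$ is the total processing time of the round. From time $g$ on, process the remaining jobs in increasing order of class. No job is late.

For the lower bound, take any solution. If the resources ordered during $I_\nu$ pass all tests for every $\nu$, then $c_\Q\ge m\cdot\mathrm{opt}$. Otherwise, some class $h$ of some round $\nu$ has at least $n_h-q_h+1$ jobs that are not ready before $g-V_{\nu-1}$. By~\eqref{eq:scale}, the last of them to finish has tardiness at least
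\[
\pi_h-V_{\nu-1}-\sum_{h'<h}(n_{h'}-q_{h'})\pi_{h'}\ge\frac{\pi_h}{2}\ge m\cdot\mathrm{opt}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that it is NP-hard to approximate $1|jrp,pmtn,\one,r_j|\sum T_j+c_\Q$ within $c\max\{\log n,\log\log nP\}$, even if $K_0=0$ and $K_1=\dots=K_m=1$. The same holds for minimizing $c_\Q$ subject to deadlines.
\end{theorem}
\begin{proof}
There is a constant $c'>0$ such that, given a SET COVER instance with $N$ elements and sets in total and an integer $k$, it is NP-hard to distinguish an optimum of at most $k$ from an optimum above $c'k\log N$~\cite{rs,ds}. Number the sets $1,\dots,m$. For each element create a test with quota $1$, whose family consists of the singletons $\{i\}$ such that set $i$ contains the element. The passing sets are exactly the covers.

Lemma~\ref{lem:reduction} gives an instance with $\one$ and loses only a factor $2$ in the gap. It has $n\le N^3$ and $\log nP=O(N^2\log N)$, so $\log n$ and $\log\log nP$ are both $O(\log N)$.
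\end{proof}

\begin{theorem}\label{thm:two}
Assuming the Exponential Time Hypothesis (ETH), there is a constant $c$ such that no polynomial time algorithm approximates $1|jrp,pmtn,{|R(j)|}{=}2,r_j|\sum T_j+c_\Q$ within $n^{1/(\log\log n)^c}$.
\end{theorem}
\begin{proof}
Manurangsi~\cite{manurangsi} proves the following for some constant $c'$, with $\eta=N^{-1/(\log\log N)^{c'}}$. Under ETH, no polynomial time algorithm, given a graph on $N$ nodes and an integer $k$, distinguishes the case of a $k$-clique from the case in which any $k$ nodes induce at most $\eta\binom k2$ edges. We may assume that $k\ge2$ and that there are at least $\binom k2$ edges.

Use a single test, with the edges as its family and with quota $\binom k2$. In the first case $\mathrm{opt}\le k$. In the second case a passing set $X$ has $|X|\ge k$, and by averaging over its $k$-subsets it induces at most $\eta\binom{|X|}2$ edges. Hence $\mathrm{opt}\ge k/\sqrt{2\eta}$. Lemma~\ref{lem:reduction} gives a gap of $1/\sqrt{8\eta}$ with $n\le N^3$, so we can take $c=c'+1$.
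\end{proof}

\section{An approximation algorithm for general min-sum criteria}\label{sec:general}
From now on every job requires one resource.

\begin{theorem}\label{thm:main}
The problem $1|jrp,pmtn,\one,r_j|\sum f_j(C_j)+c_\Q$ has a randomized $O(\min\{\log n,\log\log nP\})$-approximation algorithm.
\end{theorem}

We round a fractional solution to a cheap \emph{skeleton} of orders and deadlines, which may overload the machine. We then remove the overload by making some jobs ready earlier and postponing some deadlines.

Postponements alone give the covering problem of~\cite{bp}. Additional orders bring three new difficulties: they share the joint cost, two orders of one resource may relieve the same jobs, and the relief from one order varies between time windows. The first is resolved by the inequality~\eqref{eq:cut}, and the other two by the following rounding lemma.

\subsection{A rounding lemma}
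Let $E$ be a finite set. A \emph{three-sided system} is a subset $E'\subseteq E$ in which every element $e$ has a real interval $I_e$, open on the left and closed on the right, and a threshold $\theta_e$. Its \emph{ranges} are the sets $\{e\in E':\alpha\in I_e,\ \theta_e\le\zeta\}$ for real $\alpha$ and $\zeta$.

\begin{lemma}\label{lem:round}
Let $E$ be partitioned into groups. Let each $e\in E$ have $\cost(e)\ge0$ and a value $u_e\ge0$, where each group has total value at most $1$. Consider a collection of three-sided systems such that every element belongs to at most $M$ of them, and a list $\Y$ of $N$ of their ranges. In expected polynomial time one can find $X\subseteq E$ such that
\begin{enumerate}[(i)]
\item for each $Y\in\Y$, the set $X\cap Y$ meets at least $\lfloor u(Y)/10\rfloor$ groups;
\item $\cost(X)\le O(\log M+\log\log N)\sum_e\cost(e)u_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
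We may assume $M,N\ge1$. Let $\kappa=\lceil\ln4N\rceil$ and $\mu=\lceil2\ln(2048M\kappa^4)\rceil$.

\emph{Sampling.} In each of $\kappa$ independent rounds, every group independently produces at most one \emph{copy}, which is a copy of its element $e$ with probability $u_e$. Copies inherit the group, the ranges and the cost of their element. Each group has at most $\kappa$ copies.

Call the sample \emph{good} if every $Y\in\Y$ contains at least $5\kappa\lfloor u(Y)/10\rfloor$ copies. If $u(Y)\ge10$, the Chernoff bound shows that $Y$ has fewer than $\kappa u(Y)/2$ copies with probability at most $e^{-10\kappa/8}\le1/(4N)$. So the sample is good with probability at least $3/4$.

\emph{Peeling.} We delete the copies one at a time. At any moment, a \emph{trace} is a non-empty set consisting of the remaining copies in some $Y\in\Y$. Equal traces are counted once.

Suppose that $\nu$ copies remain, and that $\nu'$ of them belong to a given system. The endpoints of their intervals cut the line into at most $2\nu'$ bounded pieces. The ranges with $\alpha$ in one piece give nested traces. Thus the system gives at most $2\nu'$ traces of each size, and there are at most $2M\nu$ traces of each size in total. Summing over the remaining copies $e$ and the traces $S$, we get
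\[
\sum_e\sum_{S\ni e}|S|^{-3}=\sum_S|S|^{-2}\le2M\nu\cdot\frac{\pi^2}6<4M\nu .
\]
Hence there is a copy $e$ such that the family $\mathcal S(e)$ of current traces containing it satisfies
\begin{equation}\label{eq:peel}
\sum_{S\in\mathcal S(e)}|S|^{-3}\le4M .
\end{equation}
Record $\mathcal S(e)$, delete $e$, and repeat until no copy remains.

\emph{Selection.} Mark each copy of the sample independently with probability $\min\{1,\mu/\kappa\}$. For a recorded trace $S$ let $b(S)=\lfloor|S|/(2\kappa)\rfloor$. Call $S$ \emph{poor} if its marked copies meet fewer than $b(S)/2$ groups. Select a copy $e$ if it is marked or if some $S\in\mathcal S(e)$ is poor. Let $X$ consist of the elements with a selected copy.

\begin{claim}
If the sample is good, then (i) holds.
\end{claim}
\begin{proof}
Let $h=\lfloor u(Y)/10\rfloor\ge1$, and suppose that the marked copies in $Y$ meet fewer than $h$ groups. Consider the $\kappa h$ copies in $Y$ that were deleted when the trace of $Y$ had size $4\kappa h+1,\dots,5\kappa h$. Each of these traces has $b(S)\ge2h$, so it is poor. Thus all these $\kappa h$ copies are selected, and they meet at least $h$ groups.
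\end{proof}

\begin{claim}
For any fixed sample, each copy is selected with probability at most $(\mu+1)/\kappa$.
\end{claim}
\begin{proof}
A trace with $b(S)=0$ is never poor, so let $b=b(S)\ge1$. Split $S$ according to the groups. Each part has at most $\kappa$ copies, so we can greedily join whole parts into $b$ disjoint bundles with between $\kappa$ and $2\kappa$ copies each.

The bundles are unmarked independently, each with probability at most $e^{-\mu}$. If $S$ is poor, then more than $b/2$ bundles are unmarked, which has probability at most $2^be^{-\mu b/2}$. Using $|S|\le4\kappa b$ and $b^3\le4^b$, we obtain
\[
|S|^3\Pr[S\text{ is poor}]\le64\kappa^3\bigl(8e^{-\mu/2}\bigr)^b\le512\kappa^3e^{-\mu/2}\le\frac1{4M\kappa}.
\]
By~\eqref{eq:peel}, some trace recorded for a given copy is poor with probability at most $1/\kappa$.
\end{proof}

An element $e$ has $\kappa u_e$ copies in expectation, so the expected cost of $X$ is at most $(\mu+1)\sum_e\cost(e)u_e$. By Markov's inequality, with probability at least $1/2$ both (i) holds and the cost is at most four times this bound. Both conditions can be checked, and we repeat until they hold.
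\end{proof}

\subsection{The relaxation and its skeleton}\label{sec:relax}
The construction has four parameters:
\begin{itemize}
\item a guess $G\ge1$ for the optimum;
\item a threshold $\delta\in(0,1)$;
\item a \emph{seed} $\Q^0$, which is a replenishment structure with orders in $\T$ that makes every job ready;
\item a base price $\psi_j\ge G/n$ for every job $j$.
\end{itemize}
Let $C^0=c_{\Q^0}+\sum_j\psi_j$ and $L=\lceil\log n\rceil$. The candidate deadlines of job $j$ are
\[
d_{j\ell}=\max\{t\in\{0,\dots,H\}:f_j(t)\le2^\ell\psi_j\},\qquad\ell=0,\dots,L.
\]

We use variables $y_\tau$, $x_{i\tau}$ and $z_{j\ell}$ in $[0,1]$, for $\tau\in\T$ and $1\le\ell\le L$. They indicate, respectively, an order at $\tau$, an order of $R_i$ at $\tau$, and the event $C_j>d_{j,\ell-1}$. For an interval $I$, let $y(I)$ and $x_i(I)$ denote the sums over $\tau\in\T\cap I$. The budget constraint is
\begin{equation}\label{eq:budget}
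K_0\sum_\tau y_\tau+\sum_{i,\tau}K_ix_{i\tau}+\sum_{j,\ell}2^\ell\psi_jz_{j\ell}\le4G .
\end{equation}

Fix an optimal solution as in Observation~\ref{obs:release}, with ready times $a_j^\star$, completion times $C_j^\star$ and indicator vector $\xi^\star$. Suppose that $G\ge\OPT$. Then $C_j^\star\le d_{jL}$, because $2^L\psi_j\ge G$. If $z^\star_{j\ell}=1$, then $f_j(C_j^\star)>2^{\ell-1}\psi_j$, and summing a geometric series gives $\sum_\ell2^\ell\psi_jz^\star_{j\ell}\le4f_j(C_j^\star)$. So $\xi^\star$ satisfies~\eqref{eq:budget}.

\begin{varalgorithm}{Skeleton}
\begin{small}
\caption{}\label{alg:skeleton}
Input: a vector $\xi=(x,y,z)$.
\begin{enumerate}
\item Scan $\T$ in increasing order. Make $\tau$ an \emph{anchor} if $\Q^0$ has an order at $\tau$, or if $y((\tau',\tau])\ge\delta$, where $\tau'$ is the previous anchor ($-\infty$ if there is none).
\item For each $R_i$, scan the anchors in increasing order. Order $R_i$ at $\tau$ if $\Q^0$ does so, or if $x_i((\tau',\tau])\ge\delta$, where $\tau'$ is the time of the previous order of $R_i$ ($-\infty$ if there is none).
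\item Let $\ell_j$ be the largest $\ell$ with $z_{j\ell}\ge\delta$, or $0$ if there is none. Give job $j$ the deadline $\bar d_j=d_{j\ell_j}$.
\end{enumerate}
\end{small}
\end{varalgorithm}

Algorithm~\ref{alg:skeleton} defines the skeleton of a vector $\xi$ satisfying~\eqref{eq:budget}. Let $\bar a_j$ be its ready times, and let $\prev(s)$ be the last anchor strictly before $s$, or $-\infty$. By the first step,
\begin{equation}\label{eq:ysmall}
y((\prev(s),s))<\delta\qquad\text{for every }s\in\T .
\end{equation}
We pay $K_0$ for every anchor, even if nothing is ordered there yet. Each anchor or order that does not come from the seed is charged to its own fractional mass of at least $\delta$, and so is each deadline with $\ell_j\ge1$. Hence the anchors, the orders and $\sum_jf_j(\bar d_j)$ together cost at most $C^0+4G/\delta$.

There are two kinds of \emph{repairs}, each with a cost and a value $v_e$.
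\begin{itemize}
\item An \emph{advance} $e=(i,\tau)$ adds an order of $R_i$ at an anchor $\tau$, where the skeleton does not order $R_i$ at $\tau$ but does so later. Let $\beta_e<\tau<\gamma_e$ be the neighbouring orders of $R_i$ in the skeleton, with $\beta_e=-\infty$ if there is no earlier one. The cost is $K_i$ and the value is $v_e=x_i((\prev(\tau),\tau])$. The advances with the same $i$ and $\gamma_e$ form a group.
\item A \emph{postponement} $e=(j,\ell)$, with $\ell_j<\ell\le L$, raises the deadline of $j$ to at least $d_{j\ell}$. The cost is $2^\ell\psi_j$ and the value is $v_e=z_{j\ell}$. It forms a group by itself.
\end{itemize}
By construction, each group has total value less than $\delta$, and $\sum_e\cost(e)v_e\le4G$.

A \emph{window} is a pair $q=(s,t)$ with $s\in\T$ and $t\ge s$, where $t$ is either $s$ or a candidate deadline. There are $O(n^2\log n)$ windows. Let
\[
A(q)=\{j:\bar a_j\ge s,\ \bar d_j\le t\},\qquad D(q)=p(A(q))-(t-s).
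\]
The window is \emph{overloaded} if $D(q)>0$. For each repair $e$ we define a set $A_e(q)\subseteq A(q)$ of jobs that $e$ removes from the load of $q$:
\[
A_e(q)=\begin{cases}
\{j\in\J_i:\beta_e<r_j\le\tau,\ \bar d_j\le t\}&\text{if }e=(i,\tau),\ \tau<s\le\gamma_e,\\
\{j\}&\text{if }e=(j,\ell),\ s\le\bar a_j,\ d_{j,\ell-1}\le t<d_{j\ell},\\
\emptyset&\text{otherwise.}
\end{cases}
\]
The \emph{capacity} of $e$ at $q$ is $c_e(q)=p(A_e(q))$. For repairs of the same kind from different groups, the sets $A_e(q)$ are disjoint.

For an overloaded window $q=(s,t)$ with $D=D(q)$, consider the inequality
\begin{equation}\label{eq:cut}
D\cdot y((\prev(s),s))+\sum_e\min\{D,c_e(q)\}\,v_e\ge D .
\end{equation}
With the skeleton fixed, it is linear in $(x,y,z)$. Its first term credits an order between $\prev(s)$ and $s$ with the whole overload. By~\eqref{eq:ysmall} this credit is small, so the repairs will never need a new joint order.

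\begin{lemma}\label{lem:valid}
If $G\ge\OPT$, then $\xi^\star$ satisfies~\eqref{eq:cut} for every skeleton and every overloaded window.
\end{lemma}
\begin{proof}
This is clear if the optimal solution has an order in $(\prev(s),s)$, so assume that it has none. The jobs with $a_j^\star\ge s$ and $C_j^\star\le t$ have total processing time at most $t-s$. The other jobs of $A(q)$ therefore have total processing time at least $D$. We show that each of them lies in $A_e(q)$ for some repair $e$ with $v_e(\xi^\star)\ge1$. The capacities of these repairs then sum to at least $D$, which implies~\eqref{eq:cut}.

Suppose that $j\in\J_i$ and $a_j^\star<s$. Then $a_j^\star\le\prev(s)$, so the first anchor $\tau\ge a_j^\star$ satisfies $r_j\le\tau<s\le\bar a_j$. The skeleton does not order $R_i$ in $[r_j,\bar a_j)$. Hence $e=(i,\tau)$ is an advance with $\beta_e<r_j$ and $\gamma_e=\bar a_j$, and $j\in A_e(q)$. The order at $a_j^\star\in(\prev(\tau),\tau]$ gives $v_e(\xi^\star)\ge1$.

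Suppose that $C_j^\star>t$. Since $\bar d_j\le t<C_j^\star\le d_{jL}$, there is $\ell>\ell_j$ with $d_{j,\ell-1}\le t<d_{j\ell}$. The postponement $e=(j,\ell)$ has $A_e(q)=\{j\}$ and $z^\star_{j\ell}=1$.
\end{proof}

Call $\xi$ \emph{stable} if it satisfies~\eqref{eq:budget} and the inequalities~\eqref{eq:cut} of its own skeleton. By~\eqref{eq:ysmall}, a stable vector satisfies
\begin{equation}\label{eq:cover}
\sum_e\min\{D(q),c_e(q)\}\,v_e\ge(1-\delta)D(q)\qquad\text{for every overloaded }q .
\end{equation}

\begin{lemma}\label{lem:stable}
In polynomial time one can either find a stable vector or conclude that $G<\OPT$.
\end{lemma}
\begin{proof}
Consider the polytope in the unit cube defined by~\eqref{eq:budget} and the inequalities~\eqref{eq:cut} of all skeletons. These are finitely many inequalities, each of polynomial encoding length. If $G\ge\OPT$, the polytope contains $\xi^\star$. Run the ellipsoid method~\cite{gls} on it. At each query point, check the cube, the budget, and the inequalities of the skeleton of that point. Return a violated inequality if there is one, and stop otherwise. If the method reports that the polytope is empty, then $G<\OPT$.
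\end{proof}

\subsection{Repairing the skeleton}\label{sec:repair}
Let $\delta=1/100$, let $\xi$ be stable, and put $u_e=v_e/\delta$. Each group then has total $u$-value at most $1$. For an overloaded window $q$, a kind of repair, and $\lambda\in\{1,2,4,\dots\}$, let
\[
Y(q,\lambda)=\{e\text{ of this kind}:c_e(q)\ge\lambda\}.
\]
Let $\Y(q)$ be the list of these sets for both kinds and for all $\lambda$ with $D(q)/n\le\lambda\le D(q)$.

\begin{observation}\label{obs:sided}
For a fixed kind and a fixed $\lambda$, the sets $Y(q,\lambda)$ are ranges of one three-sided system.
\end{observation}
\begin{proof}
An advance $e=(i,\tau)$ belongs to $Y((s,t),\lambda)$ exactly if $s\in(\tau,\gamma_e]$ and $\theta_e\le t$. Here $\theta_e$ is the first time $t'$ with $p(\{j\in\J_i:\beta_e<r_j\le\tau,\ \bar d_j\le t'\})\ge\lambda$, and we omit $e$ if there is no such time. A postponement $(j,\ell)$ belongs to the set exactly if $p_j\ge\lambda$, $-t\in(-d_{j\ell},-d_{j,\ell-1}]$ and $-\bar a_j\le-s$.
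\end{proof}

\begin{lemma}\label{lem:enough}
Let $q=(s,t)$ be overloaded, and let $X$ be a set of repairs such that $X\cap Y$ meets at least $\lfloor u(Y)/10\rfloor$ groups for each $Y\in\Y(q)$. After the repairs in $X$ are made, the load of $q$ is at most $t-s$.
\end{lemma}
\begin{proof}
Write $D=D(q)$. By~\eqref{eq:cover}, the repairs of one of the two kinds satisfy $\sum_e\min\{D,c_e(q)\}u_e\ge49D$. Consider only this kind. For an integer $c\ge1$, the powers of two not exceeding $c$ have a sum in $[c,2c)$. Hence
\[
\sum_{\lambda\le D}\lambda\,u(Y(q,\lambda))\ge49D .
\]
By disjointness, at most $n$ groups contain a repair of positive capacity at $q$, so $u(Y(q,\lambda))\le n$. The terms with $\lambda<D/n$ therefore contribute at most $2D$.

From each group that $X$ meets, take a member of $X$ with the largest capacity at $q$. These repairs remove disjoint sets of jobs. Each capacity is at least half the sum of the powers of two not exceeding it, so the load drops by at least
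\[
\frac12\sum_{D/n\le\lambda\le D}\lambda\Bigl(\frac{u(Y(q,\lambda))}{10}-1\Bigr)\ge\frac12\Bigl(\frac{47D}{10}-2D\Bigr)\ge D .
\]
Repairs only lower ready times and raise deadlines, so no job is added to the load.
\end{proof}

\begin{varalgorithm}{Approx{\_}fj}
\begin{small}
\caption{}\label{alg:main}
Initialization: $\delta:=1/100$, and $\Q^0$ is a single order of all resources at the last release date.
\begin{enumerate}
\item For $G=1,2,4,\dots$, apply Lemma~\ref{lem:stable} with $\psi_j=G/n$ until it returns a stable vector.
\item Build the skeleton of this vector and its repairs.
\item Apply Lemma~\ref{lem:round} to the repairs and to the union of the lists $\Y(q)$ over all overloaded windows. Make the repairs in the resulting set $X$.
\item Schedule the jobs by EDF.
\end{enumerate}
\end{small}
\end{varalgorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\OPT=0$, then all ordering costs are zero. This case is detected and solved by Lemma~\ref{lem:horn}, taking $a_j=r_j$ and letting $d_j$ be the last time $t\le H$ with $f_j(t)=0$. So assume $\OPT\ge1$, and run Algorithm~\ref{alg:main}.

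The first step ends with $G\le2\OPT$. Every resource is required by some job, so $c_{\Q^0}\le\OPT$ and $C^0\le3\OPT$. After the repairs, all deadlines are candidate deadlines, and by Lemma~\ref{lem:enough} every window $(s,t)$ has load at most $t-s$. By Lemma~\ref{lem:horn}, EDF meets all deadlines. Advances take place at anchors, where the joint cost is already paid. The total cost is thus at most $C^0+4G/\delta+\cost(X)$.

It remains to bound $\cost(X)$. We have $\sum_e\cost(e)u_e\le4G/\delta$ and $N=O(n^2\log^2n)$. Every positive capacity lies in $[p_j,np_j]$ for some job $j$. Let $\Lambda$ be the set of powers of two in $\bigcup_j(p_j/2,np_j]$. If $Y(q,\lambda)$ is non-empty, round its smallest capacity down to a power of two $\lambda'$. Then $\lambda'\in\Lambda$ and $Y(q,\lambda)=Y(q,\lambda')$. By Observation~\ref{obs:sided} we can take
\[
M=2|\Lambda|\le2\min\{\log nP+2,\ n(\log n+2)\}.
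\]
Lemma~\ref{lem:round} now gives $\cost(X)\le O(\min\{\log n,\log\log nP\})\cdot\OPT$.
\end{proof}

By Theorem~\ref{thm:hard}, neither term can be improved by more than a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. EDF need not preempt unit-time jobs, so we also get the following.

\begin{corollary}\label{cor:unit}
The non-preemptive problem $1|jrp,p_j=1,\one,r_j|\sum f_j(C_j)+c_\Q$ has a randomized $O(\log\log n)$-approximation algorithm.
\end{corollary}

On a slightly faster machine no repairs are needed.

\begin{proposition}\label{prop:speed}
Let $0<\varepsilon\le1$. For the problem of Theorem~\ref{thm:main}, one can compute in deterministic polynomial time orders and deadlines of total cost $O(\OPT/\varepsilon)$ that a machine of speed $1+\varepsilon$ can meet. Moreover, the non-preemptive problem $1|jrp,\one,r_j|\sum w_jC_j+c_\Q$ has a deterministic $O(1)$-approximation algorithm.
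\end{proposition}
\begin{proof}
Run the first two steps of Algorithm~\ref{alg:main} with $\delta=\varepsilon/5$. A job lies in $A_e(q)$ for repairs from at most two groups, so $\sum_ec_e(q)v_e\le2\delta\,p(A(q))$. By~\eqref{eq:cover}, every overloaded window has $(1-\delta)D(q)\le2\delta\,p(A(q))$, that is,
\[
p(A(q))\le\frac{1-\delta}{1-3\delta}(t-s)\le(1+\varepsilon)(t-s).
\]
Lemma~\ref{lem:horn} gives the first statement.

For the second, take $\varepsilon=1$ and multiply all times in the schedule by $2$, leaving the orders in place. This gives a feasible preemptive schedule at unit speed. Processing the jobs without preemption in their order of completion at most doubles each completion time~\cite{psw}.
\end{proof}

\section{An approximation algorithm for total weighted flow time}\label{sec:flow}
For weighted flow time we can remove the dependence on $P$. By Theorem~\ref{thm:hard}, no such bound is possible for tardiness unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

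\begin{theorem}\label{thm:flow}
The problem $1|jrp,pmtn,\one,r_j|\sum w_jF_j+c_\Q$ has a randomized $O(\log\log n)$-approximation algorithm.
\end{theorem}

Feige et al.~\cite{fkl} remove large numbers from weighted flow time instances by separating jobs of very different sizes. Here such jobs may share an order. We show instead that each repair matters at only $O(\log n)$ scales if a tiny overload is tolerated, and that a tiny overload is cheap to remove.

\begin{lemma}\label{lem:slow}
Fix ready times in $\T$. Suppose that an EDF schedule on a machine of speed $\sigma=1+1/(4n^2)$ has completion times $C_j$. In polynomial time one can find a preemptive unit-speed schedule with completion times $C'_j$ such that $\sum_jw_jC'_j\le\sum_jw_jC_j+48\sum_jw_jp_j$.
\end{lemma}
\begin{proof}
For each $b=n^k$ with $k\in\mathbb Z$, cut the time axis into \emph{blocks} of length $b$. Job $j$ is \emph{eligible} in such a block if $p_j\le4nb$ and $j$ runs there for at least $b/(2n)$ time units. The block is \emph{active} if its eligible jobs run there for at least $b/4$ time units in total. In each active block choose an eligible job of smallest weight. Let $d_j$ be $C_j$ plus twice the total length of the blocks in which $j$ is chosen.

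An active block adds at most $8\sum w_jt_j$ to $\sum_jw_jd_j$, where the sum is over its eligible jobs and $t_j$ is the running time of $j$ in the block. Job $j$ can be eligible only if $p_j/(4n)\le b\le2np_j$. Since $8n^2\le n^5$, this allows at most six values of $b$. Hence $\sum_jw_j(d_j-C_j)\le48\sum_jw_jp_j$. For these values of $b$, each uninterrupted piece of $j$ meets $O(n)$ blocks, so the $d_j$ can be computed in polynomial time.

It remains to show that these deadlines can be met at unit speed. Suppose that $B=\{j:a_j\ge s,\ d_j\le t\}$ has $p(B)>t-s\ge0$. The fast schedule runs the jobs of $B$ inside $[s,t]$. So $t>s$ and $p(B)\le2(t-s)$, and the time in $[s,t]$ not spent on $B$ is less than $(1-1/\sigma)(t-s)\le(t-s)/(4n^2)$.

Choose $b=n^k$ with $(t-s)/(2n)<b\le(t-s)/2$, and take the last block of length $b$ inside $[s,t]$. It starts after $t-2b$. Less than $b/(2n)\le b/4$ of its time is not spent on $B$, so all its eligible jobs belong to $B$. Every job of $B$ has $p_j<4nb$, so the jobs of $B$ that are not eligible occupy at most $b/2$ of the block. Thus the block is active. Its chosen job belongs to $B$ and has $d_j\ge C_j+2b>t$, a contradiction. The lemma follows from Lemma~\ref{lem:horn}.
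\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We modify the seed, the base prices and the third step of Algorithm~\ref{alg:main}.

Minimizing $c_\Q+\sum_jw_j(a_j-r_j)$ is a classical JRP, and its optimum is at most $\OPT$. Let the seed $\Q^0$ be a $2$-approximate solution with orders in $\T$, obtained from~\cite{levi} by reversing time. Let $\omega_j$ be the time that $j$ waits for its resource in $\Q^0$, and put
\[
\psi_j=\max\{G/n,\ 2w_jp_j,\ 2w_j\omega_j\}.
\]
We find a stable vector with $G\le2\OPT$ as before. Since $\sum_jw_jp_j\le\OPT$, we have $C^0=O(\OPT)$.

By the choice of $\psi_j$ and $H$, we have $\bar d_j\ge r_j+2\max\{p_j,\omega_j\}$. The skeleton contains the seed, so $\bar a_j\le r_j+\omega_j$. Therefore, for each window $q=(s,t)$,
\begin{equation}\label{eq:long}
t-s\ge\bar d_j-\bar a_j\ge\max\{p_j,\ \bar a_j-r_j\}\qquad\text{for all }j\in A(q).
\end{equation}

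Let $\eta=1/(8n^3)$. Call $q$ \emph{essential} if $D(q)>\eta(t-s)$ and there is no release date in $[s-\eta(t-s),s)$. We apply Lemma~\ref{lem:round} only to the lists $\Y(q)$ of essential windows.

\begin{claim}
Each repair occurs in these lists for only $O(\log n)$ values of $\lambda$.
\end{claim}
\begin{proof}
Let $q$ be essential, and let $e\in Y(q,\lambda)$ with $D(q)/n\le\lambda\le D(q)$. By~\eqref{eq:long} we have $D(q)\le n(t-s)$, so
\[
\eta(t-s)/n\le\lambda\le n(t-s).
\]
If $e$ postpones job $j$, then $\lambda\le p_j\le t-s$, and hence $\eta p_j/n\le\lambda\le p_j$.

If $e=(i,\tau)$ is an advance, then $\tau$ is a release date before $s$, so $\gamma_e-\tau\ge s-\tau>\eta(t-s)$. A job $j\in A_e(q)$ has $r_j\le\tau$ and $\bar a_j=\gamma_e$, so $\gamma_e-\tau\le t-s$ by~\eqref{eq:long}. Hence $\eta(\gamma_e-\tau)/n\le\lambda\le n(\gamma_e-\tau)/\eta$.

In both cases the bounds depend only on $e$, and their ratio is polynomial in $n$.
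\end{proof}

Restrict each system of Observation~\ref{obs:sided} to the repairs that occur in its listed ranges. Then $M=O(\log n)$, so the repaired orders and deadlines cost $O(\log\log n)\cdot\OPT$.

Now consider any window $(s,t)$ after the repairs. Start with $s'=s$, and while there is a release date in $[s'-\eta(t-s'),s')$, move $s'$ to it. There are at most $n-1$ moves, so $t-s'\le(1+\eta)^{n-1}(t-s)$ at the end. The final pair $(s',t)$ is a window. Either it is essential, and Lemma~\ref{lem:enough} applies to it, or its overload in the skeleton is at most $\eta(t-s')$. In both cases its load is at most $(1+\eta)(t-s')$. The load of $(s,t)$ is no larger, so it is at most
\[
(1+\eta)^n(t-s)\le(1+2n\eta)(t-s)=\Bigl(1+\frac1{4n^2}\Bigr)(t-s).
\]
Thus EDF meets the deadlines at speed $1+1/(4n^2)$. Lemma~\ref{lem:slow} gives a unit-speed schedule at an additional cost of at most $48\OPT$.
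\end{proof}

\section{A constant-factor approximation for equal processing times}\label{sec:equal}
We now consider total flow time without preemption. For unit-time jobs and arbitrary $R(j)$ this problem is NP-hard, and for unit-time jobs and a single resource there is a $2$-competitive online algorithm~\cite{gktb}.

\begin{theorem}\label{thm:equal}
The problem $1|jrp,p_j=p,\one,r_j|\sum F_j+c_\Q$ has a deterministic $103$-approximation algorithm. For $p=1$ the ratio is $51$.
\end{theorem}

The gain comes from the fact that ready jobs are interchangeable, which makes the covering problem one-dimensional. We need the following form of the result of Bar-Noy et al.~\cite{barnoy}, and include its proof.

\begin{lemma}\label{lem:interval}
Let finitely many points $s$ on a line have demands $D_s>0$. Let finitely many intervals $e$ have capacities $\lambda_e>0$, non-negative costs, and values $u_e\in[0,1]$. Suppose that $\sum_{e\ni s}\min\{D_s,\lambda_e\}u_e\ge2D_s$ for every $s$. In polynomial time one can find a set $X$ of intervals with $\sum_{e\in X,\,e\ni s}\lambda_e\ge D_s$ for every $s$, and with $\cost(X)\le4\sum_e\cost(e)u_e$.
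\end{lemma}
\begin{proof}
Start with $S=\emptyset$. The residual demand of $s$ is $D_s-\sum_{e\in S,\,e\ni s}\lambda_e$. While one is positive, take a point $s$ with the largest residual demand $\Delta$. The intervals in $S$ contribute less than $D_s$ to the assumed inequality at $s$. Since $\min\{\Delta,\lambda_e\}\ge(\Delta/D_s)\min\{D_s,\lambda_e\}$, it follows that
\begin{equation}\label{eq:kc}
\sum_{e\notin S,\,e\ni s}\min\{\Delta,\lambda_e\}u_e\ge\Delta .
\end{equation}
Lower the cost of each $e\notin S$ containing $s$ by $\varepsilon\min\{\Delta,\lambda_e\}$, with $\varepsilon$ as large as non-negativity allows, and add to $S$ one of these intervals whose cost is now zero. When all demands are met, scan $S$ in reverse order and delete each interval that is not needed. Let $X$ be the result.

Consider an iteration with data $S,s,\Delta,\varepsilon$. Each $e\in X\setminus S$ contains a point $s_e$ whose demand is not met by $(X\cup S)\setminus\{e\}$. Among those $e\in X\setminus S$ that contain $s$ and have $s_e\le s$, let $e'$ have the largest $s_{e'}$. All the others contain $s_{e'}$, so their total capacity is less than the residual demand of $s_{e'}$, which is at most $\Delta$. The same argument applies to the right of $s$. Hence
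\[
\sum_{e\in X\setminus S,\,e\ni s}\min\{\Delta,\lambda_e\}\le4\Delta .
\]
So the iteration lowers the cost of $X$ by at most $4\varepsilon\Delta$, and by~\eqref{eq:kc} it lowers the cost of $u$ by at least $\varepsilon\Delta$. At the end $X$ has cost zero and $u$ has non-negative cost, which proves the bound.
\end{proof}

Consider unit-time jobs and a replenishment structure with orders in $\T$. For integers $s\le t$ let
\[
U(s)=|\{j:r_j<s\le a_j\}|,\qquad\rho(s,t)=|\{j:s\le r_j\le t\}|-(t-s).
\]
If $\hat s$ is the first release date not before $s$, then $U(s)=U(\hat s)$. If there is no such date, then $U(s)=0$.

\begin{lemma}\label{lem:queue}
For unit-time jobs and a fixed replenishment structure with orders in $\T$, the minimum total flow time is
\[
\sum_{t\ge\min\T}\ \max_{t-n\le s\le t}\bigl(U(s)+\rho(s,t)\bigr)^+ ,
\]
where $s$ and $t$ are integers. It is attained by any non-preemptive schedule that never idles while a ready job waits.
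\end{lemma}
\begin{proof}
We may assume integer starting times. The total flow time is $\sum_tW(t)$, where $W(t)=|\{j:r_j\le t<C_j\}|$. Exactly $U(s)+\rho(s,t)+(t-s)$ jobs have $r_j\le t$ and $a_j\ge s$, and at most $t-s$ of them finish by $t$. So $W(t)\ge(U(s)+\rho(s,t))^+$.

In a schedule without needless idle time, take the smallest $s\le t$ such that the machine is busy throughout $[s,t)$. Then $s\ge t-n$, and every job with $a_j<s$ finishes before $s$. Equality therefore holds for this $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
We first treat unit-time jobs with the objective $w\sum_jF_j+c_\Q$, where $w$ is a positive integer.

\emph{The relaxation.} Keep the variables $x$ and $y$ of Section~\ref{sec:relax}. Replace $z$ by variables $1\ge z_{s1}\ge\dots\ge z_{sn}\ge0$ for $s\in\T$, where $z_{sh}$ indicates $U(s)\ge h$. For other integers $s$ let $z_{sh}=z_{\hat sh}$, or $0$ if $\hat s$ does not exist. Put
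\[
\varphi_{st}(z)=\rho(s,t)^++\sum_{1\le h\le n,\ h>-\rho(s,t)}z_{sh},\qquad
\Phi(z)=\sum_{t\ge\min\T}\ \max_{t-n\le s\le t}\varphi_{st}(z).
\]
For an indicator vector we have $\varphi_{st}=(U(s)+\rho(s,t))^+$. So, by Lemma~\ref{lem:queue}, if $G\ge\OPT$ then an optimal solution satisfies
\begin{equation}\label{eq:budget2}
K_0\sum_\tau y_\tau+\sum_{i,\tau}K_ix_{i\tau}+w\,\Phi(z)\le G .
\end{equation}
If $[t-n,t]$ contains no release date, the term of $t$ in $\Phi$ is $\sum_hz_{th}$, which depends only on the next release date. There are at most $n(n+1)$ other values of $t$. Thus $\Phi$ is a weighted sum of polynomially many maxima of affine functions, and~\eqref{eq:budget2} can be separated in polynomial time.

Let $\delta=1/10$, take the seed of Algorithm~\ref{alg:main}, and run the first two steps of Algorithm~\ref{alg:skeleton}. Let $B(s)$ be the largest $h$ with $z_{sh}\ge\delta$, or $0$ if there is none. Then $(B(s)+\rho(s,t))^+\le\varphi_{st}(z)/\delta$. Hence every replenishment structure with $U(s)\le B(s)$ for all $s\in\T$ allows total flow time at most $\Phi(z)/\delta$.

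Let $\bar U$ be the function $U$ of the skeleton, and let $D(s)=\bar U(s)-B(s)$. For an advance $e=(i,\tau)$ let $I_e=(\tau,\gamma_e]$ and $n_e=|\{j\in\J_i:\beta_e<r_j\le\tau\}|$. For each $s\in\T$ with $D=D(s)>0$ we use the inequality
\begin{equation}\label{eq:cut2}
D\cdot\bigl(y((\prev(s),s))+z_{s,B(s)+1}\bigr)+\sum_{e:\,s\in I_e}\min\{D,n_e\}\,v_e\ge D .
\end{equation}
The optimal solution satisfies it. Indeed, if its first term vanishes, then the optimal solution has no order in $(\prev(s),s)$, and at least $D$ of the jobs counted by $\bar U(s)$ have $a_j^\star<s$. As in Lemma~\ref{lem:valid}, each of them is counted by $n_e$ for an advance with $s\in I_e$ and $v_e(\xi^\star)\ge1$.

As in Lemma~\ref{lem:stable}, we either conclude that $G<\OPT$, or find a vector satisfying~\eqref{eq:budget2} and its own inequalities~\eqref{eq:cut2}. Bisection over the integers yields such a vector for some $G\le\OPT$. The first term of~\eqref{eq:cut2} is less than $2\delta D$, so its second term is at least $0.8D$.

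\emph{The rounding.} Discard the advances with $n_e=0$. For each group and each power of two $\lambda$, consider the advances of the group with $\lambda\le n_e<2\lambda$, if there are any. Keep only the earliest, whose interval contains those of the others. Give it the capacity $\lambda_e=\lambda$, and let $u_e\le1$ be the total value of these advances divided by $\delta$. The kept advances satisfy
\[
\sum_{e:\,s\in I_e}\min\{2D(s),\lambda_e\}\,u_e\ge\frac{0.8D(s)}{2\delta}=4D(s).
\]
Apply Lemma~\ref{lem:interval} with the demands $2D(s)$. It gives a set $X$ of advances of cost at most $4G/\delta=40G$.

The capacities within a group are distinct powers of two. So, among the members of $X$ from one group that contain $s$, the largest has at least half of their total capacity. Different groups make disjoint sets of jobs ready. Hence $X$ lowers $U(s)$ by at least $D(s)$, and $U(s)\le B(s)$ holds for all $s\in\T$. The seed costs at most $\OPT$. By~\eqref{eq:budget2}, the rest of the skeleton and the flow time together cost at most $G/\delta=10G$. The total is at most $51\OPT$.

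\emph{General $p$.} Round the release dates up to multiples of $p$ and use $p$ as the time unit. This gives a unit-time instance with $w=p$. Rounding all order times and starting times of an optimal solution up to multiples of $p$ keeps it feasible, so the new optimum is at most $\OPT+np$. Conversely, a solution of the new instance is feasible for the original one, at an additional cost of at most $np$. Since $np\le\OPT$, the ratio is at most $2\cdot51+1=103$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For joint replenishment with preemptive single machine scheduling, general min-sum costs and one resource per job, the best approximation ratio is $\Theta(\log n)$ as a function of $n$, and $\Theta(\log\log nP)$ as a function of $nP$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Flow time admits much better ratios, while two resources per job make tardiness almost polynomially hard under ETH.

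Several questions remain open. Does preemptive flow time, weighted or not, admit a constant ratio for arbitrary processing times? Is a constant possible for general costs when $P$ is polynomially bounded? How well can flow time be approximated when jobs require several resources?

\end{document}
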